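# Subquadratic Batch Nearest Neighbor Algorithms for Hausdorff and Other Derived Metrics without Embeddings

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nearest neighbor search under Hausdorff metrics has been approached by embedding the sets into $l_\infty$. With polynomial storage, this gives an approximation factor that grows with the size of the sets, at a cost exponential in their dimension.

We remove both losses when the queries arrive as a batch. Given $n$ query sets and $n$ data sets of at most $s$ points in $l_\infty^d$, we solve the 3-approximate near neighbor problem for all the queries in deterministic time $O(s^6d^2n^{2-1/700})$. Under the Strong Exponential Time Hypothesis the factor 3 is optimal, even on the line. The same factor and the same exponent of $n$ hold for Hausdorff metrics nested to any depth, with overhead polynomial in the size of an object. They also hold for the discrete Fréchet distance, with overhead quasi-polynomial in the length of a curve. Over $l_1^d$ and $l_2^d$ a randomized algorithm gives $3+\epsilon$, for each fixed $\epsilon>0$.

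These results follow from one theorem. We replace the embedding by a four-party communication protocol that proves the triangle inequality, and show that every small protocol gives a subquadratic batch 3-approximation.

## 1 Introduction

In the *batch near neighbor* problem we are given $n$ data points and $n$ queries in a metric space, and a radius $r$. For each query that has a data point within distance $r$, a $c$-approximate algorithm must report one within distance $cr$. Trying all pairs takes quadratic time. We ask for the smallest $c$ that can be achieved in time $n^{2-\Omega(1)}$.

We study this question for *derived metrics*, whose elements are made up of points of an underlying space. The main example is the Hausdorff metric on sets of $s$ points. Others are max-products, the discrete Fréchet distance on sequences, and their compositions, such as sets of sets.

Farach-Colton and Indyk [8] gave the first nearest neighbor algorithms for Hausdorff metrics. They embed $s$-point subsets of a $d$-dimensional $l_p$ space into $l_\infty$, using roughly $s^22^{O(d)}$ coordinates, and apply Indyk's data structures [13]. For fixed $d$ they obtain a constant factor with storage $n^{O(\log s)}$, or a factor $O(\log\log s)$ with storage close to linear in $n$. Further embeddings appear in [6]. The doubly logarithmic factor comes from $l_\infty$, where it is optimal for decision trees [3]; see [23] for a recent account.

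The known reductions for product metrics lose a further factor at each level of composition [14, 4]. For the discrete Fréchet distance there is a factor $O(s)$ with small storage in fixed dimension [7], a factor $O(\log s+\log\log n)$ with storage exponential in $\sqrt s$ [14], and a factor $1+\epsilon$ with storage exponential in $s$ [10].

These structures answer queries one at a time. Even for batches, however, we know of no published constant-factor algorithm with running time $n^{2-\Omega(1)}\mathrm{poly}(s)$ for sets on the line. Factors below 3 are ruled out by the Strong Exponential Time Hypothesis (SETH) [13, 16]. Rubinstein [20] observed that the triangle inequality keeps the natural reductions from going beyond 3.

**Our results.** We turn this obstacle into an algorithm. Throughout the paper, $\delta=1/700$.

- For Hausdorff metrics over $l_\infty^d$ we obtain the factor 3 in deterministic time $O(s^6d^2n^{2-\delta})$. Thus, under SETH, the threshold for subquadratic approximation is exactly 3.
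- Composition does not increase the factor. For any nesting of Hausdorff metrics and max-products over $l_\infty^d$, with $S$ points per object, the factor is 3 and the time is $O(S^8d^2n^{2-\delta})$.
- If discrete Fréchet distances are also allowed, the factor is still 3 and the time is $S^{O(\log S)}d^2n^{2-\delta}$.
- Randomized versions achieve $3+\epsilon$ over $l_1^d$ and $l_2^d$, for fixed $\epsilon>0$. They achieve $2c+3$ over any metric that has its own $c$-approximate batch algorithm with time $n^{2-\Omega(1)}$, with a smaller saving in the exponent.

The case $s=1$ of the first result is $l_\infty^d$ itself. The general case does not follow from it by an embedding, since any distortion below 2 requires exponentially many coordinates (§3.3).

We use instead what we call a *triangle protocol*. Three players each hold a near pair, and a fourth holds a far pair. They communicate until they have found four real functions showing that the near pairs cannot form a path between the ends of the far pair. In an embedding into $l_\infty$, the fourth player alone picks a coordinate. In a protocol, the choice may also depend on how the other players match up their points. Our main theorem (Theorem 4) converts a protocol with $L$ nodes into a 3-approximation that costs as much as $O(Ln^{2-\delta})$ evaluations of the distance and of the protocol's functions.

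The algorithm computes, from the input, a low-rank matrix that is large on every near pair and small on most far pairs. Its last step, which sums such a matrix over groups by fast matrix multiplication, is due to Valiant [22] and to work on the polynomial method [1, 2]. The greedy rank-one updates are in the spirit of Frieze and Kannan [11]; a different regularity lemma has recently been used for high-dimensional search [5]. The protocols are modeled on Karchmer–Wigderson games [15].

All our algorithms need the queries in advance. The constant $\delta$ has not been optimized, and the algorithms are of theoretical interest.

**Outline.** Section 2 fixes notation. In §3 we define and construct triangle protocols. In §4 we turn a protocol into a low-rank matrix. In §5 we derive the algorithms and recall the matching lower bound. Section 6 lists what remains open.

## 2 Preliminaries

**Derived metrics.** We allow distinct elements of a metric space to be at distance zero. Let $(X,\rho)$ be a metric space and let $s\ge2$. We use three distances between tuples $x,y\in X^s$.

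- The *max-product* $\Pi^s(X)$ has distance $\max_j\rho(x_j,y_j)$.
- The *Hausdorff metric* $H^s(X)$ has distance
$$\max\{\max_j\min_k\rho(x_j,y_k),\ \max_k\min_j\rho(x_j,y_k)\}.$$
Smaller sets are represented by repeating points.
- The *discrete Fréchet metric* $F^s(X)$ has distance $\min_C\max_{(j,k)\in C}\rho(x_j,y_k)$. Here $C$ ranges over *couplings*: sequences of cells from $(1,1)$ to $(s,s)$ in which every step adds 1 to one or both indices.

A *scheme* $\Gamma$ is a finite sequence of these operations, with parameters $s_1,s_2,\ldots$. Applying them in turn gives a space $\Gamma(X)$. Its elements, called *objects*, are arrays of $S=\prod_i s_i$ points of $X$, called *atoms*. Induction on the length of $\Gamma$ gives the following.

**Fact 1** *The distance $D(x,y)$ in $\Gamma(X)$ is obtained by taking minima and maxima of the $S^2$ distances between atoms of $x$ and atoms of $y$. It can be computed from them in time $O(S^2)$. Every atom of $x$ is within $D(x,y)$ of an atom of $y$.*

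**Approximate nearest neighbor algorithms.** We use the batch form of the Point Location in Equal Balls problem considered in [8].

**Definition 1 (batch $c$-PLEB)** *Given $n$ queries, $n$ data points and a radius $r$, return for each query either a data point within distance $cr$, or* NO. *The answer* NO *is allowed only if no data point is within distance $r$.*

In Theorems 3–5 the input numbers are only added, subtracted and compared, and all other arithmetic is on numbers of $O(\log n)$ bits. In Theorems 6–8 we allow real arithmetic.

**Matrices.** For a real matrix $M$, let $\|M\|_p$ be the $l_p$ norm of its singular values. Thus $\|M\|_2$ is the Frobenius norm. We write
$$\langle M,N\rangle=\operatorname{tr}(M^TN),\qquad M^{[3]}=MM^TM,$$
and use $\circ$ for the entrywise product and $|\cdot|$ for Euclidean length.

These norms are nonincreasing in $p$, satisfy Hölder's inequality, and do not increase when rows or columns are set to zero. In particular,
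$$\|ABC\|_2\le\|ABC\|_{4/3}\le\|A\|_4\|B\|_4\|C\|_4. \tag{1}$$
Expand $\|M+H\|_4^4=\operatorname{tr}\big(((M+H)(M+H)^T)^2\big)$, and apply Hölder's inequality to the eleven terms of degree at least two in $H$. For $\|M\|_4\le2$ and $\|H\|_4\le1$ this gives
$$\tfrac14\|M+H\|_4^4\le\tfrac14\|M\|_4^4+\langle M^{[3]},H\rangle+9\|H\|_4^2. \tag{2}$$

An $n\times n$ matrix is *stored with width $w$* if it is given as $AB^T$, where $A$ and $B$ have at most $w$ columns. Widths add under sums and multiply under entrywise products. Passing from $M$ to $M^{[3]}$ preserves width, because $(AB^T)^{[3]}=A(B^TB)(A^TA)B^T$.

**Fact 2 (Le Gall [18])** *For every $\eta>0$, an $m\times\lfloor m^{0.3}\rfloor$ matrix can be multiplied by an $\lfloor m^{0.3}\rfloor\times m$ matrix in $O(m^{2+\eta})$ arithmetic operations.*

The algorithm applies a fixed bilinear identity over the rationals recursively. On integers of $O(\log m)$ bits it therefore uses numbers of $O(\log m)$ bits.

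## 3 Triangle protocols for Hausdorff and other derived metrics

Fix a metric space $(Y,D)$ and a radius $r$. An ordered pair $(x,y)$ is *near* if $D(x,y)\le r$, and *far* if $D(x,y)>3r$. Players 1, 2 and 3 each receive a near pair, and player 4 receives a far pair. The four pairs need not be related.

Consider a rooted tree in which every internal node belongs to one player and has a rule that selects a child from that player's pair. A pair is *$i$-consistent* with a node $v$ if it is a legal input for player $i$ and, at each proper ancestor of $v$ belonging to player $i$, the rule sends it toward $v$. A rule need only be defined on the pairs consistent with its node.

**Definition 2** *Such a tree is a* triangle protocol *if every leaf $v$ carries functions $f_0,f_1,f_2,f_3:Y\to\mathbb R$ such that, for $i=1,\ldots,4$, every pair $(x,y)$ that is $i$-consistent with $v$ satisfies (P$i$):*

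- (P1) $f_0(x)-f_1(y)\le r$,
- (P2) $f_1(y)-f_2(x)\le r$,
- (P3) $f_2(x)-f_3(y)\le r$,
- (P4) $f_0(x)-f_3(y)>3r$.

*The* size *of the protocol is its number of nodes.*

For example, $l_\infty^d$ has a protocol of size $2d+1$. Player 4 names a signed coordinate $f$ with $f(x)-f(y)>3r$, and all four functions are $f$.

### 3.1 Upper bound, $H^s(X)$ and $\Pi^s(X)$

**Theorem 1** *If $X$ has a triangle protocol of size $L$, then $H^s(X)$ has one of size at most $4s^4L$, and $\Pi^s(X)$ has one of size $1+sL$.*

**Proof:** The players will agree on indices $(j,k,j',k')$ with the following properties. Each property refers to that player's own pair $(x,y)$.

$(*)$ For players 1, 2 and 3 respectively, the pairs $(x_j,y_k)$, $(x_{j'},y_k)$ and $(x_{j'},y_{k'})$ are near. For player 4, the pair $(x_j,y_{k'})$ is far.

They then run the protocol for $X$ on these four pairs. If a leaf of that protocol carries $h_0,\ldots,h_3$, its copy carries
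$$f_0(x)=h_0(x_j),\quad f_1(y)=h_1(y_k),\quad f_2(x)=h_2(x_{j'}),\quad f_3(y)=h_3(y_{k'}).$$
Conditions (P1)–(P4) are inherited.

For $\Pi^s(X)$, player 4 names a far component, and it serves as all four indices.

For $H^s(X)$, player 4 names a point of one of its sets that is more than $3r$ from every point of the other. Suppose this point is $x_j$. Then:

- player 1 names $k$ with $\rho(x_j,y_k)\le r$;
- player 2 names $j'$ with $\rho(x_{j'},y_k)\le r$;
- player 3 names $k'$ with $\rho(x_{j'},y_{k'})\le r$.

If player 4 names a point $y_{k'}$ instead, then players 3, 2 and 1 name $j'$, $k$ and $j$, in that order. Every move is possible because the mover's sets are near. Player 4's part of $(*)$ holds whatever the others say. The size is at most $1+2s+2s^2+2s^3+2s^4L\le4s^4L$. ■

### 3.2 Upper bound, $F^s(X)$

**Theorem 2** *If $X$ has a triangle protocol of size $L$, then $F^s(X)$ has one of size $s^{O(\log s)}L$.*

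**Proof:** Again it suffices to reach $(*)$. Each player $i\le3$ fixes a coupling $C_i$ of cost at most $r$. Player 4 calls a cell $(j,k')$ *free* if $\rho(x_j,y_{k'})\le3r$. It calls a cell *reachable* if the cell ends an initial segment of a coupling that uses only free cells. The cell $(s,s)$ is not reachable.

Player 4 first says whether $(1,1)$ is free. If it is not, then $(1,1,1,1)$ satisfies $(*)$. Otherwise the players perform a binary search. They maintain two quadruples $\sigma\le\sigma'$, ordered coordinatewise and starting from $(1,1,1,1)$ and $(s,s,s,s)$, with these invariants:

- Each of the two quadruples $(j,k,j',k')$ has $(j,k)\in C_1$, $(j',k)\in C_2$ and $(j',k')\in C_3$.
- The cell $(j,k')$ of $\sigma$ is reachable, and that of $\sigma'$ is not.

Suppose the $j$-entries of $\sigma$ and $\sigma'$ differ by at least 2, and let $j$ be their midpoint, rounded down. Players 1, 2 and 3 name $k$, $j'$ and $k'$ in turn, producing a quadruple between $\sigma$ and $\sigma'$ that satisfies the first invariant. They can do so because the part of a coupling between two of its cells stays in the box they span, and meets every row and column of that box. Player 4 says whether $(j,k')$ is reachable, and the new quadruple replaces $\sigma$ or $\sigma'$ accordingly.

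Once the $j$-entries differ by at most 1, the players halve the interval for $k'$ in the same way, speaking in the order 3, 2, 1. After at most $2\lceil\log_2s\rceil$ rounds in all, both entries differ by at most 1. The cell $(j,k')$ of $\sigma'$ is then one step from a reachable cell and is not reachable, so it is not free. Hence $\sigma'$ satisfies $(*)$. Each round has at most $2s^3$ outcomes, which gives the size bound. ■

For a scheme $\Gamma$, let $\lambda(\Gamma)$ be the product of the factors by which these constructions increase the size. Then $\Gamma(l_\infty^d)$ has a protocol of size at most $(2d+1)\lambda(\Gamma)$, and each leaf function is a signed coordinate of one atom. Since $4s^4\le s^6$, we can take
$$\lambda(\Gamma)\le S^6\ \text{ if $\Gamma$ has no Fréchet operation},\qquad \lambda(\Gamma)=S^{O(\log S)}\ \text{ in general}.$$

### 3.3 Lower bound for embeddings

A standard fooling set argument shows that protocols can be exponentially smaller than embeddings.

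**Fact 3** *An embedding of $H^s(l_\infty^s)$ into $l_\infty^E$ with distortion less than 2 has $E\ge2^{s-1}$.*

**Proof:** For $u\in\{-1,1\}^s$, let $A_u=\{0,u\}$ and $B_u=\{-u_1e_1,\ldots,-u_se_s\}$. Then $D(A_u,B_v)$ is 2 if $u=v$, and 1 otherwise. Scale the embedding so that it expands no distance. Each $u$ has a signed coordinate $f$ with $f(A_u)-f(B_u)>1$. If the same $f$ served $u\neq v$, we would have
$$2<\big(f(A_u)-f(B_v)\big)+\big(f(A_v)-f(B_u)\big)\le2.$$
So $2E\ge2^s$. ■

## 4 From protocols to low-rank matrices

In this section $(Y,D)$ has a triangle protocol of size $L$. We are given the tree and the owners of its nodes, and each leaf function can be evaluated in time $t$. The players' rules are used only in the analysis. Unless stated otherwise, matrices have rows indexed by the $n$ queries and columns indexed by the $n$ data points.

**Theorem 3** *Let $n$ and $g$ be powers of two with $\max(L,256)\le g\le n^{1/600}$. In deterministic time $O(Lnt+n^{3/2})$ we can compute a nonnegative matrix $W$, stored with width $g^{177}$, such that:*

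1. *$W(x,y)\ge1$ for every near pair;*
2. *after at most $n^2/g^2$ pairs are excluded, the sum of $W$ over the far pairs is $O(n^2/g^2)$.*

The idea is as follows. Let $J$ be the matrix with all entries $1/n$, and minimize $\frac14\|Z\|_4^4-\langle J,Z\rangle$ over matrices $Z$ supported on near pairs. At the minimum, $Z^{[3]}$ equals $J$ on every near pair. By the triangle inequality, $Z^{[3]}=ZZ^TZ$ vanishes on every far pair. We cannot impose the support condition without knowing the near pairs. The protocol supplies a short list of linear conditions that have the same effect and can be enforced approximately at low rank.

**Proof:** *Thresholds.* For each leaf, sort the values of $f_3$ on the data points. Call those of ranks $n/g^3,2n/g^3,\ldots,n$ the *thresholds* of the leaf. A pair $(x,y)$ is *irregular* if at some leaf $f_0(x)-f_3(y)>3r$, but no threshold $\tau$ of that leaf satisfies
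$$f_3(y)\le\tau<f_0(x)-3r. \tag{3}$$
For a fixed leaf and a fixed $x$, all such values $f_3(y)$ lie strictly between the same two consecutive thresholds, or all lie below the first. Hence there are at most $Ln^2/g^3\le n^2/g^2$ irregular pairs. These are the pairs we exclude, and we call the others *regular*.

*Unknowns.* We attach unknown matrices $U_{v,1},U_{v,2},U_{v,3}$ to every node $v$. At the root, all three are a single unknown $Z$. For a child $w$ of $v$, the matrix $U_{w,i}$ is a new unknown if $v$ belongs to player $i$. Otherwise it is the same unknown as $U_{v,i}$. There are at most $L\le g$ distinct unknowns.

*Constraints.* A *constraint* is one of the following linear expressions, which we want to be small. For each node $v$ belonging to a player $i\le3$, we take
$$U_{v,i}-\sum_{w\text{ child of }v}U_{w,i}. \tag{4}$$
For each leaf $v$, each of its thresholds $\tau$, and $a=0,\ldots,3$, let $P_a$ be the diagonal 0/1 matrix that selects the elements with $f_a>\tau+(3-a)r$. It is indexed by queries when $a$ is even, and by data points when $a$ is odd. With $\bar P_a=I-P_a$, we take
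$$P_0U_{v,1}\bar P_1,\qquad \bar P_2U_{v,2}P_1,\qquad P_2U_{v,3}\bar P_3. \tag{5}$$
There are at most $4g^4$ constraints.

*The objective.* Form the list consisting of:

- $Z$;
- $g^{-2}U$, for each unknown $U\ne Z$;
- $g^{10}C$, for each constraint $C$.

The list has at most $5g^4$ members. Each member has the form $R=\sum_U\alpha_{R,U}\circ U$, where $\alpha_{R,U}$ is the indicator matrix of a combinatorial rectangle times a scalar of absolute value at most $g^{10}$. Define
$$\Phi=\tfrac14\sum_R\|R\|_4^4-\langle J,Z\rangle.$$
Put $J_Z=J$, and $J_U=0$ for $U\ne Z$. The gradient of $\Phi$ with respect to $U$ is
$$G_U=\sum_R\alpha_{R,U}\circ R^{[3]}-J_U.$$
Let $\sum'$ denote a sum over only those $R$ that come from constraints. Set
$$K_U=J_U-{\sum_R}'\alpha_{R,U}\circ R^{[3]},\qquad W=gn^2\sum_UK_U\circ K_U.$$
Then $W$ is nonnegative, and
$$K_Z=Z^{[3]}-G_Z,\qquad K_U=g^{-8}U^{[3]}-G_U\quad(U\neq Z). \tag{6}$$

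**Claim 1** *For any values of the unknowns, $W(x,y)\ge1$ on every near pair.*

**Proof of Claim:** Fix a near pair $(x,y)$. Give the unknown $U=U_{v,i}$ the weight $\omega_U=1$ if $(x,y)$ is $i$-consistent with $v$, and $\omega_U=0$ otherwise. This respects the identifications among the unknowns, and $\omega_Z=1$.

Every $R$ that comes from a constraint satisfies $\sum_U\alpha_{R,U}(x,y)\,\omega_U=0$. For (4), the reason is that a pair $i$-consistent with $v$ is $i$-consistent with exactly one child, and any other pair with none. For (5), the reason is that the pairs in the three rectangles violate (P1), (P2) and (P3), respectively.

It follows that $\sum_U\omega_UK_U(x,y)=1/n$. There are at most $g$ terms, so Cauchy–Schwarz gives $\sum_UK_U(x,y)^2\ge1/(gn^2)$. □

We will keep $\Phi\le0$ throughout. Since $\|J\|_{4/3}=1$, this gives
$$\|Z\|_4^4\le\sum_R\|R\|_4^4\le4\|Z\|_4.$$
Hence $\|Z\|_4\le2$ and $\sum_R\|R\|_4^4\le8$. In particular, for every member $R$, unknown $U$ and constraint $C$,
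$$\|R\|_4\le2,\qquad\|U\|_4\le2g^2,\qquad\|C\|_4\le2g^{-10}. \tag{7}$$

**Claim 2** *Suppose that $\Phi\le0$ and $\|G_U\|_2\le g^{-2}$ for all $U$. Then the sum of $W$ over the regular far pairs is $O(n^2/g^2)$.*

**Proof of Claim:** For $U\ne Z$, equations (1), (6) and (7) give $\|K_U\|_2\le9g^{-2}$. It remains to bound $Z^{[3]}$ on the regular far pairs.

Put $M_v=U_{v,1}U_{v,2}^TU_{v,3}$, so that $M_v=Z^{[3]}$ at the root. We associate an error matrix $E_C$ with each constraint $C$.

For the constraint (4) at $v$, let $E_C=M_v-\sum_wM_w$. This is the product $M_v$ with $U_{v,i}$ replaced by $C$ in the $i$-th position.

For the three constraints (5), the error matrices are the three terms on the right of the identity
$$\begin{aligned}P_0M_v\bar P_3={}&(P_0U_{v,1}\bar P_1)\,U_{v,2}^TU_{v,3}\bar P_3\\&+P_0U_{v,1}\,(\bar P_2U_{v,2}P_1)^T\,U_{v,3}\bar P_3\\&+P_0U_{v,1}P_1U_{v,2}^T\,(P_2U_{v,3}\bar P_3).\end{aligned} \tag{8}$$
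To check the identity, insert $I=\bar P_1+P_1$ after the first factor of $M_v$. In the term containing $P_1$, insert $I=\bar P_2+P_2$ after the second factor. (This is the usual argument that propagation adds under products of operators; see [19].)

In every case, (1) and (7) give
$$\|E_C\|_2\le2g^{-10}(2g^2)^2=8g^{-6}.$$

Now fix a regular far pair $(x,y)$. The nodes with which it is 4-consistent form a subtree. At a node of player 1, 2 or 3, this subtree contains all the children. At a node $v$ of player 4, it contains exactly one child $w$, and $M_w=M_v$. Telescoping over the subtree gives
$$Z^{[3]}(x,y)=\sum_CE_C(x,y)+\sum_vM_v(x,y),$$
where $C$ runs over the constraints (4) of the subtree and $v$ runs over its leaves.

At each of these leaves (P4) holds, so by regularity some threshold satisfies (3). For that threshold $M_v(x,y)=(P_0M_v\bar P_3)(x,y)$, and we can apply (8). No constraint is used twice. Therefore
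$$|Z^{[3]}(x,y)|\le\sum_{\text{all }C}|E_C(x,y)|.$$

By the triangle inequality, the restriction of $Z^{[3]}$ to the regular far pairs has Frobenius norm at most $4g^4\cdot8g^{-6}=32g^{-2}$. By (6), the restriction of $K_Z$ has norm at most $33g^{-2}$. The sum in the claim is thus at most $gn^2\cdot g\cdot(33g^{-2})^2=O(n^2/g^2)$. □

**Claim 3** *Starting with all unknowns zero, we can reach the hypothesis of Claim 2 in at most $g^{83}$ steps. Each step adds a rank-one matrix to one unknown.*

**Proof of Claim:** Initially $\Phi=0$. Suppose that $\Phi\le0$ and that some $G=G_U$ has $\|G\|_2>g^{-2}$. By (1) and Hölder's inequality,
$$\|G\|_{4/3}\le1+g^{10}\sum_R\|R\|_4^3\le1+g^{10}(5g^4)^{1/4}8^{3/4}\le8g^{11}.$$
Let $c_1,\ldots,c_n$ be the columns of $G$. We have
$$\sum_j|G^Tc_j|^2=\|G\|_4^4,\qquad\sum_j|c_j|^2=\|G\|_2^2\le\|G\|_{4/3}\|G\|_4.$$
Hence some nonzero column $c$ satisfies
$$\frac{|G^Tc|}{|c|}\ge\frac{\|G\|_4^2}{\|G\|_2}\ge\frac{\|G\|_2^3}{\|G\|_{4/3}^2}\ge\frac{g^{-28}}{64}\ge4g^{-29}.$$

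Obtain $p$ and $q$ from the unit vectors $c/|c|$ and $G^Tc/|G^Tc|$ by rounding each entry toward zero to a multiple of $n^{-2}$. Each vector moves by at most $n^{-3/2}$. So $|p|,|q|\le1$, and
$$p^TGq\ge4g^{-29}-16g^{11}n^{-3/2}\ge2g^{-29}.$$

Replace $U$ by $U-g^{-54}pq^T$. Each $R$ changes by a matrix of 4-norm at most $g^{-44}$. By (2) and (7), the change in $\Phi$ is at most
$$-2g^{-83}+9\cdot5g^4\cdot g^{-88}\le-g^{-83}.$$
We always have $\Phi\ge\frac14\|Z\|_4^4-\|Z\|_4>-1$, so the process stops within $g^{83}$ steps. □

It remains to bound the cost. Evaluating and sorting the leaf functions takes time $O(Ln(t+\log n))$.

The unknowns together contain at most $g^{83}$ rank-one terms, and restriction to a rectangle preserves width. Thus every $R$ and $R^{[3]}$ is stored with width $g^{83}$. Every $G_U$ and $K_U$ is stored with width $5g^{87}+1\le g^{88}$, and $W$ with width $g^{177}$.

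Using the Gram matrices of the factors, we can form $G_U$ and find all the numbers $|c_j|^2$ and $|G_U^Tc_j|^2$ in time $O(ng^{176})$. Over all unknowns and all steps this is $O(ng^{260})=O(n^{3/2})$.

Finally, the factors are recomputed at each step from the rounded vectors, by polynomials of constant degree. Their entries are therefore dyadic rationals of $O(\log n)$ bits. ■

## 5 Approximate Nearest Neighbor Problem

**Algorithms.** We can now prove the main theorem.

**Theorem 4** *Suppose we are given a triangle protocol of size $L$ for $(Y,D)$ at radius $r$, and that $D$ and each leaf function can be evaluated in time $t$. Then batch 3-PLEB at radius $r$ can be solved in deterministic time $O(Lt\,n^{2-\delta})$, where $\delta=1/700$.*

**Proof:** By duplicating points, assume that $n$ is a power of two. Let $g$ be the largest power of two not exceeding $n^{1/600}$. If $g<\max(L,256)$, then trying all pairs is fast enough. Otherwise compute $W=AB^T$ by Theorem 3.

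Split the data into $m=n/g$ groups of size $g$. The *score* of a query $x$ and a group is the sum of $W(x,y)$ over the group. To find all the scores, add up the rows of $B$ within each group and multiply by $A$. This amounts to $g$ products of shape $m\times g^{177}\times m$. Since $g^{177}\le m^{0.3}$, Fact 2 bounds the time by $O(n^{2+\eta}/g)$.

For each query, scan the groups of score at least 1, computing true distances. Stop at the first data point within $3r$, and answer NO if none is found. A group containing a near point has score at least 1, so the answers are correct.

Each query has at most one successful scan. In an unsuccessful scan all the pairs are far. Either one of them is an excluded pair, or together they contribute at least 1 to the sum in part 2 of Theorem 3. There are therefore $O(n+n^2/g^2)$ scans, each costing $O(gt)$. For small $\eta$ the total time is $O(Lt\,n^{2-\delta})$. ■

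The protocols of §3, together with Fact 1, now give the following.

**Theorem 5** *For every scheme $\Gamma$, batch 3-PLEB in $\Gamma(l_\infty^d)$ can be solved in deterministic time $O(\lambda(\Gamma)S^2d^2n^{2-\delta})$. In particular, the time is*

- *$O(s^6d^2n^{2-\delta})$ for $H^s(l_\infty^d)$;*
- *$O(S^8d^2n^{2-\delta})$ for any composition of Hausdorff metrics and max-products;*
- *$S^{O(\log S)}d^2n^{2-\delta}$ for an arbitrary scheme.*

**Remark 1** Suppose the coordinates are integers of absolute value at most $\Delta$, where $\Delta\ge2$. Binary search on $r$ finds a 3-approximate closest query–data pair with $O(\log\Delta)$ calls to Theorem 5. Trying $r=0$ and the powers of $1+\epsilon/3$ finds a $(3+\epsilon)$-approximate nearest neighbor of every query with $O(\epsilon^{-1}\log\Delta)$ calls, for $0<\epsilon\le1$.

**The norms $l_1$ and $l_2$.** By Fact 1, it suffices to map the atoms into $l_\infty$. We use parity sketches in the manner of Kushilevitz, Ostrovsky and Rabani [17].

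**Theorem 6** *Fix $\epsilon>0$ and $p\in\{1,2\}$. For $r>0$, batch $(3+\epsilon)$-PLEB in $\Gamma(l_p^d)$ can be solved with high probability in time $\lambda(\Gamma)\,d\,(S\log n)^{O_\epsilon(1)}\,n^{2-\delta}$.*

**Proof:** With high probability, a Gaussian matrix embeds the $2nS$ atoms from $l_2^d$ into $l_1^{O(\epsilon^{-2}\log(nS))}$ with distortion $1+\epsilon$ (see [9]). After adjusting $\epsilon$ and scaling, we may therefore assume $p=1$ and $r=1$.

Let $\psi(u)=(1-e^{-\beta u})/2$. Choose $\beta=\beta(\epsilon)>0$ so small that there is a number $\gamma$ with
$$\psi(1)<\gamma<\psi(3+\epsilon)/3.$$
In each coordinate, sort the atoms. Independently mark each gap between consecutive values with probability $\psi(u)$, where $u$ is the length of the gap. The *bit* of an atom is the parity of the number of marked gaps below it, summed over all coordinates. Two atoms at distance $u$ get different bits with probability $\psi(u)$.

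Form $b=\lceil\log_2(8n^2S^2)\rceil$ blocks of $k$ independent bits each. Say that a block *errs* on a pair of atoms in either of two cases:

- their distance is at most 1, and their Hamming distance in the block exceeds $\gamma k$;
- their distance exceeds $3+\epsilon$, and their Hamming distance in the block is at most $3\gamma k$.

By Hoeffding's inequality, some $k=O_\epsilon(\log(bS))$ makes the probability of an error at most $1/(8bS^2)$.

Map each block to its $2^k$ inner products with sign vectors. This places the atoms in $l_\infty^{b2^k}$, where their distance is the largest Hamming distance in a block. Apply Theorem 5 with radius $\gamma k$.

With probability at least $7/8$, no pair of a query atom and a data atom has errors in all $b$ blocks. By Fact 1, every reported object is then within $3+\epsilon$ of its query. For a fixed near pair of objects, with probability at least $7/8$ no block errs on any of its $S^2$ pairs of atoms, and the pair then remains near. Repeat $O(\log n)$ times, checking each answer against the true distance. ■

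**General spaces.** For an arbitrary underlying metric we use distances to reference points, as in [8]. We sample the reference points as in [21].

**Theorem 7** *Suppose that distances in $X$ can be computed in time $t$, and that batch $c$-PLEB in $X$ has a bounded-error algorithm with time $O(tn^{2-\alpha})$, where $0<\alpha\le1$. Then batch $(2c+3)$-PLEB in $\Gamma(X)$ can be solved with high probability in expected time $O(t\,\lambda(\Gamma)S^4n^{2-\alpha\delta/5}\log n)$.*

**Proof:** Let $h=\lceil n^{\delta/5}\rceil$. Sample $h^2$ data objects independently, and let $Q$ be the set of their atoms. Call a query *covered* if each of its atoms is within $cr$ of $Q$.

Map each atom $a$ to $f(a)=(\rho(a,z))_{z\in Q}$. If $a$ belongs to a covered query, then for every atom $b$,
$$\rho(a,b)-2cr\le\|f(a)-f(b)\|_\infty\le\rho(a,b).$$
By Fact 1, the same inequalities hold for the distances between covered queries and data objects. Theorem 5 therefore answers the covered queries with factor $2c+3$. Its dimension is at most $h^2S$, so it takes time $O(\lambda(\Gamma)S^4h^4n^{2-\delta})$.

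For each remaining query $x$, fix an atom $a_x$ more than $cr$ from $Q$. Let $N(a)$ be the number of data objects having an atom within $cr$ of $a$. A given atom $a$ is more than $cr$ from $Q$ with probability $(1-N(a)/n)^{h^2}$, and
$$N(a)\big(1-N(a)/n\big)^{h^2}\le n/h^2.$$
So the expectation of $\sum_xN(a_x)$ is at most $Sn^2/h^2$.

Split the data into groups of at most $h$ objects, and split the atoms $a_x$ into groups of at most $hS$. For each pair of groups, run the algorithm for $X$ on their atoms, repeating it $O(\log n)$ times and checking its answers. This takes time $O(tS^2n^2h^{-\alpha}\log n)$.

Whenever a data group yields an atom within $cr$ of $a_x$, compare $x$ with every object in that group. By Fact 1, this covers every group containing an object near $x$. At most $N(a_x)$ groups are examined for $x$, so the expected cost of the comparisons is $O(tS^3n^2/h)$. ■

**Isometries.** In the plane we can also minimize the Hausdorff distance over rotations and translations. We align diametral pairs, as in [12].

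**Theorem 8** *For $r>0$ and $0<\epsilon<1$, batch $(3+\epsilon)$-PLEB in $H^s(l_2^2)$ under rigid motions can be solved in deterministic time $(s/\epsilon)^{O(1)}n^{2-\delta}$.*

**Proof:** Move each data set $B$ so that a diametral pair $b,b'$ lies on the horizontal axis, with $b$ at the origin. Suppose a rigid motion $T$ brings a query $A$ within $r$ of $B$. Choose $a,a'\in A$ whose images are within $r$ of $b$ and $b'$, and put $\ell=|a-a'|$. Then $\operatorname{diam}A\le\ell+4r$ and $|Ta|\le r$. Also, the vertical component of $Ta'-Ta$ is at most $2r$ in absolute value.

Given $a$ and $a'$, the last condition confines the rotation angle to at most two arcs, of total length $O(r/(\ell+4r))$. Try all pairs $a,a'$, an $\epsilon r$-net of positions for $Ta$, and an $\epsilon r/(\ell+4r)$-net of these angles. This gives $O(s^2/\epsilon^3)$ placements of $A$, and one of them is within $2\epsilon r$ of $TA$.

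Approximate the Euclidean norm within $1+\epsilon$ by the maximum of $O(1/\epsilon)$ unit linear functionals. Apply Theorem 5 to all the placements, with radius $(1+2\epsilon)r$. The resulting factor is $3+O(\epsilon)$, and we rescale $\epsilon$. ■

**Lower bound.** The following is the known lower bound for $l_\infty$ [13, 16], transferred to the line by Theorem 2 of [8]. We include the argument for completeness.

**Fact 4** *Under SETH, for any $c<3$ and $\eta>0$, batch $c$-PLEB in $H^s(\mathbb R)$ or in $F^s(\mathbb R)$ cannot be solved in time $n^{2-\eta}\mathrm{poly}(s)$.*

**Proof:** Under SETH, this time does not suffice to decide whether two lists of $n$ vectors in $\{0,1\}^s$ contain an orthogonal pair [24]. Map a vector $u$ of the first list to $(10i+1+2u_i)_{i\le s}$, and a vector $v$ of the second to $(10i+2-2v_i)_{i\le s}$. In either metric, the distance is 1 if $u$ and $v$ are orthogonal, and 3 otherwise. ■

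## 6 Extensions

The batch need not be as large as the database. With $m\le n$ queries, splitting the data into blocks of size $m$ gives amortized time $O(Lt\,n/m^\delta)$ per query in Theorem 4. Our method gives nothing for a single query. In particular, it does not decide whether the constant-factor data structure of [8] can be given polynomial storage.

Theorem 4 reduces the design of an algorithm to a question in communication complexity. A protocol of polynomial size for the discrete Fréchet distance would remove the quasi-polynomial overhead in Theorem 5. We do not know whether one exists. We also have no small protocol for the bottleneck matching distance. A far pair there is certified by counting, through Hall's theorem, and the players cannot simply follow one point through their three matchings.
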